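# When Local Generation Forces Hallucination: A Sharp Threshold for Arbitrary Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models often draw every character well and still misspell the word. Lu et al. (2025) traced this to denoisers whose gradients stay within single symbols, as measured by the Local Dependency Ratio (LDR). Their step from locality to hallucination is rigorous only when the LDR equals 1. We determine what an LDR close to 1 implies for the DDPM sampler, with no assumption on architecture, training or data. We first bound the dual total correlation of the generated symbols by the mean square of the cross-symbol gradients, with a constant independent of the number of symbols. A nearly local sampler must therefore either break the grammar or lose its diversity. We then locate a sharp threshold. For binary symbols denoised up to a large signal-to-noise ratio $T$, the condition $1-\mathrm{LDR}\le e^{-(1/2+c)T}$ forces independent symbols, whereas $1-\mathrm{LDR}\le e^{-(1/2-o(1))T}$ is compatible with essentially every distribution. Finally, for long texts and bounded $T$, we characterize the distributions that can be generated with LDR tending to 1.

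## 1 Introduction

A diffusion model turns noise into a sample by repeatedly calling a learned denoiser (Ho et al., 2020). When the sample contains text, a familiar failure appears: the symbols are legible, but their arrangement is invalid.

Lu et al. (2025) studied this failure on synthetic grammars such as parity. They introduced the **Local Dependency Ratio**, the share of the denoiser's squared gradient that stays inside one symbol's region. In their experiments, high LDR accompanied hallucination across architectures, and several models passed from hallucination to memorization without learning the rule. They also proved that a surrogate of early training drives a two-layer network to LDR close to 1. At LDR exactly 1 the symbols evolve independently, so rules linking them cannot be enforced. Neither the experiments nor the training theorem give exactly 1, so the central step of the explanation remains open.

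***Does a nearly local denoiser have to hallucinate, and how close to 1 must its LDR be?***

Continuity does not settle this. The LDR is an average over symbols and inputs. With $n$ symbols, an LDR of $1-\varepsilon$ permits an interaction matrix of operator norm about $\sqrt{\varepsilon n}$, and arbitrarily steep interactions on rare inputs. In fact, we show that the LDR can tend to 1 while almost all symbols agree on one random value. The quantity that locality controls is the *dual total correlation*, which is small for that example and large for any diverse distribution on a parity-type grammar.

We make three contributions.

**An inequality for every denoiser:** Cross-symbol gradients bound the dual total correlation of the output (Theorem 5.1). This gives a quantitative choice between hallucination and collapse (Corollary 5.2).

**A sharp threshold:** If each symbol's prediction has norm at most $R$, the critical cross-gradient energy per symbol is $e^{-R^2T/2}$ to first order in the exponent. No bound on any Lipschitz constant is needed (Theorem 5.3).

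**A characterization of local generation:** Long texts can be generated with LDR tending to 1 exactly when the mutual information across every cut is sublinear (Theorem 5.4).

## 2 Related Work

**Hallucination in Diffusion Models.** Aithal et al. (2024) attribute artifacts to interpolation between modes. Wang et al. (2026) study when training learns parity rules and when it memorizes. Lu et al. (2025) supply the probe and the question studied here.

**Local Denoisers.** Kamb and Ganguli (2025) derive spatial inconsistencies from local score functions. Liu et al. (2026) relate the error of local denoising to conditional mutual information. Najafgholizadeh and Afsharchi (2026) prove a conflict between validity and faithfulness for generators of finite radius. In these works locality is an exact restriction on what the model reads. Our denoiser may read everything. Lower bounds on the Jacobian of a whole generator (Salmona et al., 2022; Tam et al., 2026) address multimodality, which is present even when the symbols are independent.

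**Approximate Independence.** The closest inequality we know is in Lacker (2023, Section 2.6). It bounds the relative entropy of an auxiliary process with independent coordinates, with respect to a diffusion with Lipschitz drift, using cross derivatives averaged along the auxiliary process. We average along the actual sampler and allow arbitrary cross derivatives. Closeness to a single product law is then false.

Dual total correlation is due to Han (1978). Austin (2020) connected it to mixtures of products, and we adapt his conditioning argument in Theorem 5.4. Bounoua et al. (2024) express it through exact scores. Our proof of Theorem 5.1 combines directed information (Massey, 1990) with the log-Sobolev route from Fisher information to mutual information (Efroimovich, 1979; Aras et al., 2019).

## 3 Notations

A state $y=(y^1,\dots,y^n)$ has $n\ge2$ regions $y^i\in\mathbb R^p$, and $y^{-i}$ omits region $i$. We write $H$ for entropy (discrete or differential), $I$ for mutual information and $h$ for binary entropy, all in nats. For a tuple $X=(X_1,\dots,X_n)$, the total correlation and dual total correlation are

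$$\mathrm{TC}(X)=\sum_iH(X_i)-H(X),\qquad \mathrm{DTC}(X)=H(X)-\sum_iH(X_i\mid X_{-i}).$$

The distance $\bar d(\mu,\nu)$ is the least expected fraction of differing symbols over all couplings of $\mu$ and $\nu$. The letter $C$ denotes a universal constant that may change from line to line.

## 4 The Sampler and the Probe

### 4.1 Formulation of the Sampler

Fix step sizes $\Delta_0,\dots,\Delta_{N-1}>0$ with $N\ge2$, and independent standard Gaussian vectors $\xi_k$. The sampler is

$$y_0=0,\qquad y_{k+1}=y_k+\Delta_k\,m_k(y_k)+\sqrt{\Delta_k}\,\xi_k. \tag{1}$$

Here $m_0=0$. The other denoisers $m_k:\mathbb R^{np}\to\mathbb R^{np}$ are arbitrary locally Lipschitz maps of polynomial growth. Put $t_k=\sum_{j<k}\Delta_j$ and $T=t_{N-1}$.

This is exactly DDPM with the posterior variance $\tilde\beta$, as in Lu et al. (2025). To see this, index the steps in sampling order, set $y=\sqrt{\bar\alpha}\,x/(1-\bar\alpha)$, and let $m_k$ be the predicted clean sample. With signal-to-noise ratios $\lambda_k=\bar\alpha_k/(1-\bar\alpha_k)$, the update becomes (1) with $\Delta_k=\lambda_{k+1}-\lambda_k$ for $k\ge1$. The Gaussian initialization is the step $\Delta_0=\lambda_1(1+\lambda_1)$. Up to the offset $\lambda_1^2$, $T$ is the largest signal-to-noise ratio at which the denoiser is called.

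The generated text is $X=(X_1,\dots,X_n)$ with $X_i=\psi_i(y_N^i)$. The readouts $\psi_i$ are arbitrary measurable maps into a finite alphabet $\mathcal S$, such as character recognizers.

We call a sampler **binary** if $p=1$, $X_i=\operatorname{sgn}(y_N^i)$, $|m_k^i|\le1$ and $|\partial m_k^i/\partial y^i|\le1$. The exact denoiser of every law on $\{\pm1\}^n$ obeys both bounds.

### 4.2 Local Dependency Ratio

Let $J_k=\nabla m_k(y_k)$. Its block $J_k^{ii}$ is the effect of region $i$ on its own prediction. Its block $J_k^{-i,i}$ is the effect of region $i$ on all other predictions. Define the local energy, the **cross energy** and the pooled LDR by

$$\mathcal D=\sum_{k,i}\Delta_k\,\mathbb E\|J_k^{ii}\|_F^2,\qquad \mathcal E=\sum_{k,i}\Delta_k\,\mathbb E\|J_k^{-i,i}\|_F^2,\qquad \mathrm{LDR}=\frac{\mathcal D}{\mathcal D+\mathcal E}.$$

All expectations are along the sampler's own trajectories.

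Lu et al. (2025) form the ratio separately for each step and region, using the noise predictor, and then average over inputs. Call their ratio, averaged along the sampler, $\mathrm{LDR}_{k,i}$. The noise predictor has Jacobian proportional to $I-\lambda_kJ_k$. Hence, if each block row of $J_k$ has Frobenius norm at most $L$,

$$\mathcal E\le\sum_{k\ge1}\sum_i\Delta_k\,(L+\sqrt p/\lambda_k)^2\,(1-\mathrm{LDR}_{k,i}).$$

Every upper bound below in terms of $\mathcal E$ therefore also applies to their ratio.

## 5 Arbitrary Denoisers: What High LDR Implies

### 5.1 Dependence Requires Cross Gradients

A cross gradient matters more when the region it reads has amplified its own noise. We track this with the **local gain**

$$G_0^i=0,\qquad G_{k+1}^i=(I+\Delta_kJ_k^{ii})\,G_k^i\,(I+\Delta_kJ_k^{ii})^\top+\Delta_kI .$$

**Theorem 5.1.** *For every denoiser, every readout and every set $A$ of positions,*

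$$I(X_A;X_{A^c})\le \mathrm{DTC}(X)\le\frac12\sum_{k,i}\Delta_k\,\mathbb E\operatorname{Tr}\!\big(J_k^{-i,i}\,G_k^i\,(J_k^{-i,i})^\top\big). \tag{2}$$

*If the diagonal blocks satisfy $\|J_k^{ii}\|_{\rm op}\le L$ with $L>0$, then*

$$\frac{\mathrm{DTC}(X)}n\le\frac{e^{2LT}-1}{4L}\cdot\frac{\mathcal E}n\le\frac{pLt_N(e^{2LT}-1)}4\cdot\frac{1-\mathrm{LDR}}{\mathrm{LDR}}. \tag{3}$$

The constants depend on neither the number of symbols nor the number of steps. No product of off-diagonal blocks appears, although the regions may feed back into one another without restriction. The reason is that the DTC of the trajectories is exactly a sum over regions of the information that one region's noise leaks to the others. Each leak is bounded by differentiating a likelihood in which the other trajectories are held fixed. The proof is in Appendices A.1 and A.2.

### 5.2 High LDR Forces Hallucination or Collapse

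Split the text into words of equal length, possibly a single word. Call a grammar **checked** if any two valid words differ in at least two positions. The parity rule and the digit rule $s_1+s_2=s_3+s_4$ of Lu et al. (2025) are both checked.

**Corollary 5.2.** *For a checked grammar, let $\eta$ be the expected fraction of invalid words. Let $\varepsilon$ be any upper bound on $\mathrm{DTC}(X)/n$, such as (3) or (4) below. Then*

$$H(X)/n\le h(\eta)+\eta\log|\mathcal S|+\varepsilon .$$

*For the parity grammar,*

$$2(\eta-\tfrac12)^2\le\log2-H(X)/n+\varepsilon .$$

If $\varepsilon\to0$ and $\eta\to0$, the output has entropy $o(n)$. All but $o(1)$ of its mass then lies on $e^{o(n)}$ texts, as it would for a memorized training set. If a nearly local parity sampler instead keeps nearly one bit of entropy per symbol, about half of its words are invalid. These are the two behaviors seen in the parity experiments of Lu et al. (2025). Their pairwise independence assumption is not needed.

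### 5.3 The Threshold Is Exponential in the Signal-to-Noise Ratio

Bound (3) requires control of the diagonal blocks and grows exponentially in $T$. Our main theorem removes that requirement and identifies the correct exponent. It assumes only bounded predictions, which clipping guarantees. Put

$$M=2+p+R+t_N+1/\min_k\Delta_k .$$

**Theorem 5.3.**

*(a) Suppose $|m_k^i|\le R$ for all $k,i$, where $R>0$. For every $r\ge0$,*

$$\frac{\mathcal E}n\le\exp\!\Big(-\frac{(R\sqrt T+r)^2}2\Big)\quad\Longrightarrow\quad\frac{\mathrm{DTC}(X)}n\le M^Ce^{-r^2/C}. \tag{4}$$

*(b) Let $T\ge2$ be an integer, let $\ell$ divide $n$, and let $f:\{\pm1\}^\ell\to\{\pm1\}^\ell$ be any map. There is a binary sampler with this $T$, with $R=1$ and $M\le CT^2$, such that*

$$\max\{\mathcal E/n,\ 1-\mathrm{LDR}\}\le C\ell\,Te^{-T/2}.$$

*Its output consists of $n/\ell$ independent words. Each is within total variation $C\ell e^{-T/2}$ of the image of the uniform law under $f$.*

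The uniform law on even-parity words is such an image. Moreover, every law on $\ell$ bits is within $\bar d$-distance $(2+\log_2\ell)/\ell$ of one: round the law of its first $\ell-\lceil\log_2\ell\rceil$ bits to multiples of $2^{-\ell}$.

The two parts give a sharp transition. Consider binary samplers with $T\to\infty$ and $\log(nM)=o(T)$, and fix $c>0$.

- **If $1-\mathrm{LDR}\le e^{-(1/2+c)T}$, the symbols become independent.** We may take $r$ of order $\sqrt T$ in (4). Then $\mathrm{TC}(X)=\sum_iI(X_i;X_{<i})\le n\,\mathrm{DTC}(X)\to0$, so the whole text approaches a product law in total variation.
- **The condition $1-\mathrm{LDR}\le e^{-(1/2-c)T}$ excludes essentially nothing.** Taking $\ell=n$ in (b), parity is generated with vanishing total variation error. If also $n\to\infty$, every law is generated with vanishing $\bar d$ error.

For (b), a symbol with bounded drift can make the gap between its two values as rare as $e^{-T/2}$, and a denoiser can place all its cross gradients in that gap. Part (a) says that no construction does better. The difficulty is that the other regions observe the symbol, so conditioning on them could make the gap rarer. We follow a chain of hybrid trajectories across the gap. A stopping argument shows that the other regions cannot distinguish these trajectories without already spending too much cross energy. The proofs are in Appendices A.3 and A.4.

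### 5.4 What Local Denoisers Can Generate

We now keep the signal-to-noise ratio bounded and let the text grow. Call laws $\mu_n$ on $\{\pm1\}^n$ **locally generable** if, for every $\eta>0$, there are binary samplers with $\sup_nt_N<\infty$ such that

$$\mathrm{LDR}\to1\qquad\text{and}\qquad\limsup_n\bar d(\mathrm{Law}(X),\mu_n)\le\eta .$$

The number of steps is unrestricted.

**Theorem 5.4.** *The following are equivalent.*

1. *The laws $\mu_n$ are locally generable.*
2. *For $X\sim\mu_n$, $\max_AI(X_A;X_{A^c})=o(n)$.*
3. *There are mixtures $\nu_n$ of $e^{o(n)}$ product laws with $\bar d(\mu_n,\nu_n)\to0$.*

A nearly local sampler can thus choose among subexponentially many templates and fill in the symbols independently. It can output a random constant string, or memorize a training set of polynomial size. It cannot output independent words from any fixed word law that is not a product, because repeating a dependent cut in every word violates condition 2. The proof is in Appendix A.5.

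## 6 Discussion

**Can a perfect model have high LDR?** Yes. Run the exact denoiser of a law on $\{\pm1\}^n$ in continuous time on $[0,\infty)$. Appendix A.6 shows that $\mathcal E\le2\,\mathrm{TC}(X)$. For parity this gives $\mathrm{LDR}\ge1-(2\log2)/n$, although the sampler never hallucinates. An LDR value must therefore be read together with the signal-to-noise ratio.

**What should be measured in practice?** At realistic $T$, an LDR such as $0.9$ is far from the threshold, and by Theorem 5.3(b) it cannot certify hallucination by itself. Bound (2) holds at every $T$ and has no worst-case constant. To estimate it, choose a uniformly random region $i$ and propagate

$$\delta_0=0,\qquad\delta_{k+1}=(I+\Delta_kJ_k^{ii})\delta_k+\sqrt{\Delta_k}\,\zeta_k$$

with fresh standard Gaussians $\zeta_k$. Then $\frac n2\sum_k\Delta_k|J_k^{-i,i}\delta_k|^2$ is an unbiased estimate of the right side of (2). It costs one Jacobian-vector product per step. We have not tested it on trained models.

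**What is not covered?** We do not prove that training produces small cross energy. Our averages are along the sampler, whereas Lu et al. (2025) define theirs over noised data. Both upper bounds use the injected noise, so they do not cover deterministic samplers or a noiseless final step. We also leave open whether (4) holds with no dependence on the smallest step size.

## 7 Conclusion

Approximate locality forces hallucination or collapse in every architecture, because cross-symbol gradients bound the dual total correlation of the output. For bounded denoisers, we found the exponential rate at which those gradients must vanish. For long texts, we identified the distributions that remain within reach of a nearly local model.

## A Appendix

We use the following published results. Let $\gamma$ be the standard Gaussian law, or its density.

- **Log-Sobolev inequality** (Gross, 1975). If $d\nu/d\gamma$ is positive and locally Lipschitz, then $\mathrm{KL}(\nu\|\gamma)\le\frac12\int|\nabla\log(d\nu/d\gamma)|^2d\nu$.
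- **Poincaré inequality** (Brascamp and Lieb, 1976). If $-\nabla^2\log\pi\succeq\alpha I$ with $\alpha>0$, then $\mathbb E_\pi|g-\mathbb E_\pi g|^2\le\alpha^{-1}\mathbb E_\pi\|\nabla g\|_F^2$.
- **Transport inequality** (Marton, 1986). If $\nu$ is a product law on $n$ symbols, then $\bar d(\mu,\nu)\le\sqrt{\mathrm{KL}(\mu\|\nu)/(2n)}$.
- **Stochastic localization** (see El Alaoui and Montanari, 2022). Let $X$ have finite support and $v_t=tX+B_t$, with $B$ an independent Brownian motion. Put $m_t(v)=\mathbb E[X\mid v_t=v]$ and $A_t=\mathrm{Cov}(X\mid v_t)=\nabla m_t(v_t)$. For a Brownian motion $\tilde B$, we have $dv_t=m_t(v_t)dt+d\tilde B_t$ and $d\,m_t(v_t)=A_td\tilde B_t$. In particular, $\int_0^\infty\mathbb E\|A_t\|_F^2dt=\operatorname{Tr}\mathrm{Cov}(X)$.
- **Entropy formula** (Guo et al., 2005). In the same setting, $H(X)=\frac12\int_0^\infty\mathbb E\operatorname{Tr}A_t\,dt$.

### A.1 Dual Total Correlation as a Sum of Leaks

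Let $Y^i=(y_1^i,\dots,y_N^i)$ and $\xi^i=(\xi_0^i,\dots,\xi_{N-1}^i)$. Define the **leak** of region $i$ by

$$\Lambda_i=\sum_{k=1}^{N-1}I(y_k^i;\,y_{k+1}^{-i}\mid y_{\le k}^{-i}).$$

**Lemma A.1.** *We have $\Lambda_i=I(\xi^i;Y^{-i})$. For every $A$,*

$$I(X_A;X_{A^c})\le\mathrm{DTC}(X)\le\mathrm{DTC}(Y^1,\dots,Y^n)=\sum_i\Lambda_i .$$

*Proof.* The trajectories have bounded densities and finite second moments, so all entropies below are finite. Put $c=\sum_k\frac p2\log(2\pi e\Delta_k)$. Given the past, each step of (1) is Gaussian with covariance $\Delta_kI$. The chain rule gives

$$H(Y)=nc,\qquad H(Y^{-i})=(n-1)c+\Lambda_i .$$

Hence $\mathrm{DTC}(Y)=\sum_iH(Y^{-i})-(n-1)H(Y)=\sum_i\Lambda_i$.

The pair $(\xi^i,y_{\le k}^{-i})$ determines $y_k$ and is independent of $\xi_k^{-i}$. Thus $H(Y^{-i}\mid\xi^i)=(n-1)c$, which gives $\Lambda_i=I(\xi^i;Y^{-i})$.

The two inequalities are standard. For any tuple $V$, the chain rule gives

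$$\mathrm{DTC}(V)=\sum_{i<n}I(V_i;V_{>i}\mid V_{<i}).$$

Replacing $V_n$ by a function of itself cannot increase any term. Since DTC is symmetric, we can replace each $Y^i$ by $X_i$ in turn. Finally, list the positions of $A$ first. Then $I(X_A;X_{A^c})=\sum_{i\in A}I(X_i;X_{A^c}\mid X_{<i})\le\mathrm{DTC}(X)$. ∎

### A.2 Proof for the Gradient Bound, Theorem 5.1

Fix $i$, and condition on $\xi^i=u$ and $Y^{-i}=z$. Then $y_k^i=U_k(u,z)$, where

$$U_0=0,\qquad U_{k+1}=U_k+\Delta_km_k^i(U_k,z_k)+\sqrt{\Delta_k}\,u_k .$$

The conditional density of $Y^{-i}$ satisfies

$$\log q(z\mid u)=\text{const}-\sum_k\frac{|z_{k+1}-z_k-\Delta_km_k^{-i}(U_k,z_k)|^2}{2\Delta_k}.$$

This is locally Lipschitz in $u$. Each $y_k$ with $k\ge1$ has a density, so the chain rule applies almost surely.

Let $\Phi_k=\partial U_k/\partial u$, with $z$ fixed. Since $U_k$ does not depend on $u_k$, the matrices $\Phi_k\Phi_k^\top$ obey the recursion for $G_k^i$. Hence $\Phi_k\Phi_k^\top=G_k^i$. Along the sampler,

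$$\nabla_u\log q(z\mid u)=\sum_k\sqrt{\Delta_k}\;\Phi_k^\top(J_k^{-i,i})^\top\xi_k^{-i}.$$

We may assume the right side of (2) is finite. The summands are then square-integrable martingale differences, because $\Phi_k$ and $J_k$ are functions of $y_{\le k}$.

The posterior of $\xi^i$ given $z$ has density $q(z\mid u)/q(z)$ with respect to $\gamma$. Apply the log-Sobolev inequality to it and average over $z$:

$$\Lambda_i\le\frac12\mathbb E|\nabla_u\log q|^2=\frac12\sum_k\Delta_k\,\mathbb E\operatorname{Tr}\!\big(J_k^{-i,i}G_k^i(J_k^{-i,i})^\top\big).$$

Lemma A.1 now gives (2). If $\|J_k^{ii}\|_{\rm op}\le L$, then for $k\le N-1$,

$$\|G_k^i\|_{\rm op}\le\sum_{j<k}\Delta_je^{2L(t_k-t_{j+1})}\le\int_0^{t_k}e^{2L(t_k-t)}dt\le\frac{e^{2LT}-1}{2L}.$$

Together with $\mathcal D\le npL^2t_N$, this gives (3). ∎

*Proof of Corollary 5.2.* Let $\eta_i$ be the probability that the word containing position $i$ is invalid. If that word is valid, $X_{-i}$ determines $X_i$. Therefore

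$$H(X_i\mid X_{-i})\le h(\eta_i)+\eta_i\log|\mathcal S| .$$

Sum over $i$, and use the definition of DTC and the concavity of $h$.

For parity, $X_{-i}$ and the validity of the word always determine $X_i$. Thus $H(X)/n\le h(\eta)+\varepsilon$. Finish with $h(\eta)\le\log2-2(\eta-\frac12)^2$. ∎

### A.3 Proof for the Threshold, Theorem 5.3(a)

Fix $i$ and put $a=R\sqrt T$. In this subsection write $U_k=y_k^i$, $Z_k=y_k^{-i}$ and $\xi_k=\xi_k^i$. Define

$$b_k(x)=m_k^i(x,Z_k),\qquad g_k(x)=\sqrt{\Delta_k}\,m_k^{-i}(x,Z_k).$$

The normalized increment of the other regions is

$$O_k=(Z_{k+1}-Z_k)/\sqrt{\Delta_k}=g_k(U_k)+\xi_k^{-i}.$$

Let $\mathcal E_i=\sum_k\mathbb E\|\nabla g_k(U_k)\|_F^2$, so that $\mathcal E=\sum_i\mathcal E_i$. Note that $N\le M^2$.

For $k\ge1$, write $U_k=\bar U_k+\sigma_k\xi_{k-1}$ with $\sigma_k=\sqrt{\Delta_{k-1}}$. The noise $\xi_{k-1}$ is independent of $(\bar U_k,Z_{\le k})$.

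#### A.3.1 Two Auxiliary Bounds

The first bound is the usual Rényi-divergence estimate, as in Mironov (2017).

**Lemma A.2.** *Let $P,P'$ be laws of a finite sequence whose terms, given the past, are Gaussian with identity covariance. Suppose their conditional means differ by $d_k$, with $\sum_k|d_k|^2\le\alpha^2$ on every path, where $\alpha>0$. For every event $F$ and $q>1$,*

$$P'(F)\le e^{(q-1)\alpha^2/2}P(F)^{1-1/q}.$$

*In particular, for $r>0$, $P(F)\le e^{-(\alpha+r)^2/2}$ implies $P'(F)\le e^{-r^2/2}$.*

*Proof.* Let $w_k$ be the centered terms under $P$. Then $dP'/dP=\exp\sum_k(d_k\cdot w_k-|d_k|^2/2)$. Since $\exp\sum_k(qd_k\cdot w_k-q^2|d_k|^2/2)$ has mean 1, we get $\mathbb E_P(dP'/dP)^q\le e^{q(q-1)\alpha^2/2}$. Apply Hölder's inequality. For the last claim take $q=1+r/\alpha$. ∎

The second bound turns closeness in probability into a bound on information.

**Lemma A.3.** *Let $1\le k<N$, let $V$ be independent of the sampler, and let $\phi$ be a function of $(Z_{\le k},V)$. For $\eta\ge0$ put $\beta=\mathbb P(|g_k(U_k)-\phi|>\eta)$. Then*

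$$I(U_k;Z_{k+1}\mid Z_{\le k})\le\eta^2/2+M\,\mathbb E\|\nabla g_k(U_k)\|_F^2+M^C\sqrt\beta .$$

*In particular, $\Lambda_i\le M^C(1+\mathcal E_i)$.*

*Proof.* Tile $\mathbb R^p$ by cubes of side $\sigma_k/\sqrt p$, and let $Q\in\mathbb Z^p$ index the cube containing $\bar U_k$. Given $(Z_{\le k},Q)$, the density $\pi$ of $U_k$ is the convolution of $\mathcal N(0,\sigma_k^2I)$ with a law on a set of diameter $\sigma_k$. Hence

$$-\nabla^2\log\pi=\sigma_k^{-2}I-\sigma_k^{-4}\mathrm{Cov}(\bar U_k\mid U_k,Z_{\le k},Q)\succeq\tfrac34\sigma_k^{-2}I .$$

For $\bar g=\mathbb E[g_k(U_k)\mid Z_{\le k},Q]$, the Poincaré inequality gives

$$\mathbb E|g_k(U_k)-\bar g|^2\le2M\,\mathbb E\|\nabla g_k(U_k)\|_F^2 .$$

Let $F=\{|g_k(U_k)-\phi|>\eta\}$. On $F$, set $Q^*=Q$ and $\hat g=\bar g$. Off $F$, set $Q^*$ to a dummy symbol and $\hat g=\phi$. Then $\hat g$ is a function of $(Z_{\le k},V,Q^*)$. Using the independence of $V$, and bounding entropy by cross-entropy against $\mathcal N(\hat g,I)$, we get

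$$H(O_k\mid Z_{\le k})\le H(Q^*)+H(O_k\mid Z_{\le k},V,Q^*)\le H(Q^*)+H(\xi_k^{-i})+\tfrac12\mathbb E|g_k(U_k)-\hat g|^2 .$$

The information in the lemma equals $H(O_k\mid Z_{\le k})-H(\xi_k^{-i})$. It remains to bound $H(Q^*)$, which is zero if $\beta=0$.

Since $\mathbb E|\bar U_k|\le RT+\sqrt{pT}$, each coordinate of $Q$ satisfies $\mathbb E[\,|Q_j|\mid F]\le M^C/\beta$. An integer variable with mean absolute value $\mu$ has entropy at most $\log(2e(1+\mu))$. Therefore

$$H(Q^*)\le h(\beta)+\beta p\log\!\big(2e(1+M^C/\beta)\big)\le M^{C}\sqrt\beta .$$

For the last claim, take $\phi=0$ and $\eta=0$, and sum over $k$. ∎

#### A.3.2 The Hybrid Argument

**Lemma A.4.** *If $r\ge4$ and $\mathcal E_i\le e^{-(a+r)^2/2}$, then $\Lambda_i\le(M+r)^Ce^{-r^2/32}$.*

*Proof.* Set

$$\epsilon=e^{-(a+r)^2/2},\qquad\theta=e^{-(a+r/2)^2/2},\qquad\kappa^2=72\epsilon/\theta,$$

$$D=\sqrt p+a+r,\qquad\rho=\frac1{MD^2},\qquad K=\Big\lceil\frac{RT+4D\sqrt T}\rho\Big\rceil,\qquad\eta=2NK\kappa .$$

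We have $\epsilon/\theta\le e^{-3r^2/8}\le\frac12$, and so $N\eta^2\le(M+r)^Ce^{-3r^2/8}$. If $N\eta^2>1$, the last claim of Lemma A.3 already gives the result. We therefore assume $N\eta^2\le1$.

By Gaussian concentration, a standard Gaussian $\zeta\in\mathbb R^p$ satisfies $\mathbb P(|\zeta|>D)\le\epsilon\le\frac18$.

**Step 1: calm points.** Given $Z_k$, call $x$ *calm at step $k$* if

$$\mathbb P_\zeta\big(|g_k(x+\rho\zeta)-g_k(x)|>\kappa\big)<\tfrac14 .$$

If $|x-x'|\le\rho$, the laws of $x+\rho\zeta$ and $x'+\rho\zeta$ are within total variation $\frac12$. If both points are calm, some $w$ therefore has $g_k(w)$ within $\kappa$ of both $g_k(x)$ and $g_k(x')$. Thus

$$x,x'\text{ calm and }|x-x'|\le\rho\quad\Longrightarrow\quad|g_k(x)-g_k(x')|\le2\kappa . \tag{5}$$

We next show that $U_k$ is calm with high probability. For $|\zeta|\le D$ and $t\in[0,1]$, the vector $v=t\rho\zeta/\sigma_k$ has norm at most $1/D$. Hence $\gamma(\xi)\le e^{3/2}\gamma(\xi+v)$ whenever $|\xi|\le D$. Integrate $\nabla g_k$ along the segment from $U_k$ to $U_k+\rho\zeta$, and shift the variable $\xi_{k-1}$ by $v$. This gives

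$$\mathbb E\big[\mathbf 1_{\{|\xi_{k-1}|,|\zeta|\le D\}}\,|g_k(U_k+\rho\zeta)-g_k(U_k)|^2\big]\le(\rho D)^2e^{3/2}\,\mathbb E\|\nabla g_k(U_k)\|_F^2\le e^{3/2}\epsilon .$$

At a point that is not calm, with probability at least $\frac18$ we have both $|\zeta|\le D$ and a difference exceeding $\kappa$. Therefore

$$\mathbb P(U_k\text{ is not calm})\le\epsilon+8e^{3/2}\epsilon/\kappa^2\le\theta . \tag{6}$$

**Step 2: hybrid trajectories.** Add independent standard Gaussians $\xi_k'\in\mathbb R^p$. Work on the space of sequences $(\xi_k,\xi_k',O_k)_{k<N}$, and let $\mathcal F_k$ be generated by the terms of index below $k$.

For $s\in[0,N]$ put $\omega_k=\min\{1,\max\{0,s-k\}\}$. Define $V_0^s=0$ and

$$V_{k+1}^s=V_k^s+\omega_k\Delta_kb_k(V_k^s)+\sqrt{\Delta_k}\Big(\xi_k\sin\frac{\pi\omega_k}2+\xi_k'\cos\frac{\pi\omega_k}2\Big).$$

This path follows $U$ until step $\lfloor s\rfloor$, takes one interpolated step, and continues as a driftless walk. In particular $V^N=U$, while $V^0$ depends only on $\xi'$.

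Let $P^s$ be the law under which, given $\mathcal F_k$, the triple $(\xi_k,\xi_k',O_k)$ is Gaussian with identity covariance and mean $(0,0,g_k(V_k^s))$. The true law is $P=P^N$.

Under $P^s$, the pair $(V^s,Z)$ follows (1) with the drift of region $i$ multiplied by $\omega_k$. Up to step $N-1$, its normalized conditional means differ from the sampler's by a total squared norm of at most $R^2T=a^2$. Apply Lemma A.2 to these two path laws and the event in (6):

$$P^s(V_k^s\text{ is not calm})\le e^{-r^2/8}\qquad(1\le k<N). \tag{7}$$

**Step 3: all hybrids stay calm under the true law.** Let $\Gamma=\{0,1/K,2/K,\dots,N\}$. Let $\tau$ be the first $k\in\{1,\dots,N-1\}$ at which either

- $\max\{|\xi_{k-1}|,|\xi_{k-1}'|\}>D$, or
- $V_k^s$ is not calm for some $s\in\Gamma$.

Put $\tau=N$ if there is no such $k$. This is a stopping time.

Consecutive points $s,s'\in\Gamma$ lie in a common interval $[j,j+1]$. The paths $V^s$ and $V^{s'}$ have the same increments at every step except $j$. Hence, for $k<\tau$,

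$$|V_k^s-V_k^{s'}|\le(RT+\pi D\sqrt T)/K\le\rho .$$

Apply (5) along the grid, recalling that $g_0=0$. On every path,

$$|g_k(V_k^s)-g_k(U_k)|\le\eta\qquad(k<\tau,\ s\in\Gamma). \tag{8}$$

Fix $s\in\Gamma$. Let $\tilde P$ be the law in which $O_k$ has conditional mean $g_k(U_k)$ for $k<\tau$ and $g_k(V_k^s)$ for $k\ge\tau$. By (8), the conditional means under $\tilde P$ and $P^s$ differ by a total squared norm of at most $N\eta^2\le1$.

Consider $F=\{\tau=k,\ V_k^s\text{ is not calm}\}\in\mathcal F_k$. On $F$, the first $k$ transition densities of $P$ and $\tilde P$ agree. Lemma A.2 with $\alpha=1$ and $q=2$, followed by (7), gives

$$P(F)=\tilde P(F)\le e^{1/2}P^s(F)^{1/2}\le2e^{-r^2/16}.$$

A union bound over $k$ and $s$ yields

$$P(\tau<N)\le2N\epsilon+2N(NK+1)e^{-r^2/16}\le(M+r)^Ce^{-r^2/16}.$$

**Step 4: the leak.** Under $P$, the walk $V^0$ is independent of the sampler. By (8), Lemma A.3 applies with $\phi=g_k(V_k^0)$ and $\beta\le P(\tau<N)$. Summing over $k$,

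$$\Lambda_i\le N\eta^2/2+M\epsilon+NM^C\sqrt{P(\tau<N)}\le(M+r)^Ce^{-r^2/32}.\qquad∎$$

*Proof of Theorem 5.3(a).* For $r<8$, the bound $\Lambda_i\le M^C(1+\mathcal E_i)$ and Lemma A.1 suffice.

Let $r\ge8$. By Markov's inequality, at most $ne^{-3r^2/8}$ indices have $\mathcal E_i>e^{-(a+r/2)^2/2}$. Use the last claim of Lemma A.3 for these, and Lemma A.4 with $r/2$ for the rest. By Lemma A.1,

$$\mathrm{DTC}(X)\le n(M+r)^Ce^{-r^2/128}+M^C\big(ne^{-3r^2/8}+\mathcal E\big).$$

Since $\mathcal E\le ne^{-r^2/2}$ and $M\ge2$, this is at most $nM^Ce^{-r^2/256}$ after enlarging $C$. ∎

### A.4 Proof for Sharpness, Theorem 5.3(b)

Take $T^3$ steps of size $\Delta=T^{-2}$ with drift $m_k^i(y)=\tanh y^i$. At $k=0$ this agrees with $m_0=0$, since $y_0=0$.

Then take one step of size $8T$, using $m_{N-1}(y)=\tilde f(\tanh y)$ within each word. Here $\tilde f:[-1,1]^\ell\to[-1,1]^\ell$ is the multilinear extension of $f$, so $|\partial_j\tilde f^i|\le1$. The sampler is binary, its words are independent, and $M\le CT^2$.

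The function $F=\operatorname{sech}$ satisfies

$$F'\tanh+\tfrac12F''=-\tfrac12F,\qquad|F'''|\le CF,\qquad F(y+v)\le e^{|v|}F(y).$$

Taylor's formula therefore gives

$$\mathbb EF(y+\Delta\tanh y+\sqrt\Delta\,\xi)\le F(y)\,(1-\Delta/2+C\Delta^{3/2}).$$

Since $T^3\Delta^{3/2}=1$, iteration yields

$$\mathbb E\operatorname{sech}(y_{N-1}^j)\le Ce^{-T/2}. \tag{9}$$

Only the last step has cross derivatives. Within a word they satisfy $|\partial_jm_{N-1}^i|^2\le\operatorname{sech}(y^j)$. Hence $\mathcal E\le Cn\ell Te^{-T/2}$. The steps with $0<t_k\le1$ contribute at least $n/C$ to $\mathcal D$, because there $|y_k^i|\le2$ with probability at least $\frac12$. This gives the bound on $1-\mathrm{LDR}$.

Within a word, $S=\operatorname{sgn}(y_{N-1})$ is uniform by symmetry. Also,

$$|m_{N-1}^i(y_{N-1})-f^i(S)|\le\sum_j(1-|\tanh y_{N-1}^j|)\le\sum_j\operatorname{sech}(y_{N-1}^j).$$

By (9), the last sum is at most $\frac14$ except with probability $C\ell e^{-T/2}$. The last drift then moves each coordinate by at least $6T$ in the direction $f^i(S)$.

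The earlier drifts total at most $T$ in absolute value. The accumulated noise is $\mathcal N(0,9T)$, whose absolute value reaches $5T$ with probability at most $2e^{-25T/18}$. Thus the output word equals $f(S)$ except with probability $C\ell e^{-T/2}$. ∎

### A.5 Proof for the Characterization, Theorem 5.4

**1 implies 2.** Fix $\eta<\frac14$. By (3), the output $X'$ of the samplers satisfies $\max_AI(X_A';X_{A^c}')=o(n)$.

For large $n$, couple $X'$ with $X\sim\mu_n$ so that the error probabilities $\eta_j=\mathbb P(X_j\ne X_j')$ average at most $2\eta$. For every set $B$, we have $|H(X_B)-H(X_B')|\le\sum_{j\in B}h(\eta_j)$. Apply this to $A$, $A^c$ and the full set:

$$\max_AI(X_A;X_{A^c})\le2n\,h(2\eta)+o(n).$$

Now let $\eta\to0$.

**2 implies 3.** Following Austin (2020), we condition on a few positions. Let $\iota=\max_AI(X_A;X_{A^c})$ and $s=\lceil\sqrt{n(\iota+1)}\rceil=o(n)$.

Order the positions uniformly at random. Let $z_k$ be the expected entropy of the $k$-th symbol given the earlier ones. Then $\log2\ge z_1\ge\dots\ge z_n\ge0$. Taking $A$ to be the last $s$ positions gives

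$$\iota\ge\sum_{k\le s}z_k-\sum_{k>n-s}z_k\ge s\,(z_{s+1}-z_{n-s}).$$

If $B$ is the set of the first $s$ positions, then

$$\mathbb E_B\Big[\sum_{j\notin B}H(X_j\mid X_B)-H(X\mid X_B)\Big]=\sum_{k>s}(z_{s+1}-z_k)\le\frac{n\iota}s+s\log2\le2s .$$

Fix $B$ for which the bracket is at most $2s$. The bracket is the average relative entropy of $\mathrm{Law}(X\mid X_B)$ with respect to the product of its marginals. By the transport and Jensen inequalities, $\mu_n$ is within $\bar d$-distance $\sqrt{s/n}$ of a mixture of at most $2^s$ products.

**3 implies 1.** Let $\nu_n$ have $W=e^{o(n)}$ components with positive weights $\pi_w$. In component $w$, let symbol $j$ equal $+1$ with probability $q_{w,j}$. We write a codeword for $w$ into a short header, which the other symbols then read. We first work in continuous time.

*The header.* Put $\ell=\lceil\sqrt{n\log(nW)}\rceil$. Then $\ell=o(n)$, and $\delta:=We^{-\ell/8}$ decays faster than any power of $n$. A Hamming ball of radius $\ell/4$ covers at most a fraction $e^{-\ell/8}$ of the cube. For large $n$, greedy selection therefore gives codewords $c_w\in\{\pm1\}^\ell$ with $|c_w-c_{w'}|^2\ge\ell$ for $w\ne w'$.

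Let $v$ denote the first $\ell$ coordinates. Give them the drift

$$\sum_wP(w\mid v)\,c_w,\qquad P(w\mid v)\propto\pi_we^{\langle c_w,v\rangle}.$$

By stochastic localization, we may realize $v_t=tc_{w^*}+B_t$ with $w^*\sim\pi$. The total Jacobian energy of this drift is at most $\ell$. Its diagonal derivatives are conditional variances, so they lie in $[0,1]$.

Let $\varphi_w$ be the density of $\mathcal N(tc_w,tI)$. For $t\ge1$,

$$\mathbb E[1-P(w^*\mid v_t)]\le\sum_{w\ne w'}\sqrt{\pi_w\pi_{w'}}\int\sqrt{\varphi_w\varphi_{w'}}=\sum_{w\ne w'}\sqrt{\pi_w\pi_{w'}}\,e^{-t|c_w-c_{w'}|^2/8}\le\delta . \tag{10}$$

*The other symbols.* Fix a horizon $t_*>2$. For $j>\ell$, use the drift $\tanh y^j$ on $[0,1)$. On $[1,t_*]$, use

$$m^j(v)=\sum_wP(w\mid v)\,a_{w,j}$$

with constants $a_{w,j}\in[-1,1]$ chosen next.

Put $S_j=y_1^j+B_{t_*}^j-B_1^j$, where $B^j$ drives coordinate $j$. These variables are i.i.d., symmetric, and independent of the header. Their density is at most 1, and each differs from an $\mathcal N(0,t_*)$ variable by at most 1. Choose $t_*$, depending only on $\eta$, so that $\mathbb P(S_j>t_*-1)\le\eta$. By continuity, we can choose $a_{w,j}$ with

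$$\big|\mathbb P\big(S_j+(t_*-1)a_{w,j}>0\big)-q_{w,j}\big|\le\eta .$$

By (10), $y_{t_*}^j$ differs from $S_j+(t_*-1)a_{w^*,j}$ by at most $2t_*\delta$ in mean. Their signs therefore agree with probability $1-o(1)$, uniformly in $j$. The output is within $\bar d$-distance $\eta+\ell/n+o(1)$ of $\nu_n$.

*The energies.* For $t\ge1$, we have $\nabla_vm^j=\mathrm{Cov}(a_{w^*,j},c_{w^*}\mid v_t)$. By Cauchy–Schwarz and (10),

$$\mathbb E|\nabla_vm^j|^2\le\ell\,\mathbb E\,\mathrm{Var}(a_{w^*,j}\mid v_t)\le4\ell\delta .$$

Hence $\mathcal E\le\ell+4nt_*\ell\delta=o(n)$. The $\tanh$ phase gives $\mathcal D\ge(n-\ell)/C$. Thus $\mathrm{LDR}\to1$.

*Discretization.* For fixed $n$, on each of the two time intervals the drift is bounded and smooth, with bounded continuous Jacobian. Euler schemes on grids containing time 1 converge to this diffusion in mean square, uniformly in time. Setting the first drift to zero does not affect the limit. The output law, $\mathcal D$ and $\mathcal E$ therefore converge as the mesh shrinks. A sufficiently fine grid for each $n$ gives the required binary samplers. ∎

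### A.6 The LDR of the Exact Denoiser

Let $X\in\{\pm1\}^n$, and use the notation of stochastic localization, suppressing $t$. Constant coordinates can be omitted, so $A_{ii}=1-(m^i)^2\in(0,1]$.

The bounded function $m\mapsto h(\frac{1+m}2)$ has second derivative $-1/(1-m^2)$. Itô's formula and $m_t\to X$ give

$$H(X_i)=\frac12\int_0^\infty\mathbb E\sum_j\frac{A_{ij}^2}{A_{ii}}\,dt .$$

Sum over $i$ and subtract the entropy formula:

$$\mathrm{TC}(X)=\frac12\int_0^\infty\mathbb E\sum_{i\ne j}\frac{A_{ij}^2}{A_{ii}}\,dt\ge\frac{\mathcal E}2 .$$

For parity, $\mathrm{TC}(X)=\log2$ and $\mathcal D+\mathcal E=\operatorname{Tr}\mathrm{Cov}(X)=n$. Hence $\mathrm{LDR}\ge1-(2\log2)/n$. ∎
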